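# Maximizing Concave Functions by Clearing Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal Q\subset R^d$ be an intersection of $k$ closed halfspaces, and let $g:\mathcal Q\to R$ be a continuous concave function which a piecewise affine algorithm evaluates in at most $T$ operations. Cohen and Megiddo proved that, for fixed $d$, such a function can be maximized in a number of operations polynomial in $k$ and $T$. We give a simpler proof, which needs no oracle for locating the maximum relative to a hyperplane. A single recursive call removes the hyperplane from a convex set of candidate points, and any remaining candidate then decides the comparison. The proof gives their operation bound, recognizes unboundedness, and finds a point in the relative interior of the set of maximizers.

## 1 Introduction

An algorithm is *piecewise affine* if numbers that depend on its input are only added, multiplied by constants, copied and compared. We consider the problem of maximizing a concave function $g$ on a polyhedron in $R^d$, given such an algorithm for evaluating $g$.

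Suppose the polyhedron has $k$ constraints, the algorithm takes $T$ operations, and its comparisons fall into phases of sizes $C_1,\dots,C_r$. Put
$$L=\sum_{i=1}^r\max\{1,\lceil\log_2C_i\rceil\}.$$
The bound of Cohen and Megiddo [4, Section 7 and Theorem 8.2] is $3^{O(d^2)}kTL^d$ operations, where a phase with one comparison has to be counted as 1. We prove the bound $2^{O(d^2)}(k+T)L^d$. In [4] the function is treated as a minimum of finitely many affine functions, so we assume that it is continuous until Section 8. We do not pursue the remark in [4] on vector-valued functions.

The earlier proofs follow Megiddo's parametric search [10] and simulate the evaluation at an unknown maximizer. At each comparison they must find the side of a hyperplane on which that maximizer lies. In [4] this takes three recursive calls, two of them for a localized function with its own evaluation algorithm. Separate cases arise when the hyperplane misses the domain, meets the optimal set, or carries unbounded values. The method of Norton, Plotkin, and Tardos [12], in the short presentation of Cslovjecsek et al. [5, Section 3.1], also makes three calls, with a new symbolic infinitesimal at each level of the recursion. Toledo [13] extended the approach to piecewise polynomial functions.

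We never ask where a maximizer lies. As in Kelley's cutting plane method [9], we collect affine upper bounds on $g$. The points where all these bounds exceed the values of $g$ found so far form an explicit convex set $U$. One recursive call makes $U$ disjoint from a given hyperplane, so all points of $U$ agree on the corresponding comparison. At the end of the simulation $g$ is affine on $U$, and a linear program finishes the work. The function and its evaluation algorithm are the same at every level. The only exceptional event is that $U$ becomes empty, and then the call is done.

The closest idea we know is due to Ashur and Har-Peled [1, Section 2.2]. For a feasibility problem with a listed set of hyperplanes and a separation oracle, they recurse on the walls of a cutting until the remaining convex region lies in one cell. We apply this observation to the comparisons of an evaluation algorithm, together with a rising threshold for the objective. The supporting lemmas are standard, and we credit and prove them where they appear.

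Section 2 states the problem. Sections 3 and 4 prepare the evaluation algorithm; Section 4 is needed only to exploit phases with several comparisons. Section 5 gives the algorithm, Section 6 proves it correct, and Section 7 counts its operations. Section 8 contains extensions.

## 2 Preliminaries

Arithmetic operations and comparisons on real numbers have unit cost, and $d\ge1$. The comparisons of an algorithm *fall into phases* of sizes $C_1,\dots,C_r\geq1$ if phase $i$ has at most $C_i$ comparisons, all determined by the outcomes of the earlier phases.

**Problem 2.1** We are given an intersection $\mathcal Q\subset R^d$ of $k$ closed halfspaces, and a piecewise affine algorithm $\mathcal A$ that evaluates a continuous concave function $g:\mathcal Q\to R$. Report if $\mathcal Q$ is empty or $g$ is unbounded above. Otherwise find the maximum $v$ of $g$ and a point in the relative interior of the set $\Lambda$ of maximizers.

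We use two published algorithms. The median of $n$ numbers can be found in $O(n)$ operations [2]. A linear program with $d$ variables and $n$ explicit constraints can be solved, or found infeasible or unbounded, in $2^{O(d^2)}n$ operations [3, 7].

**Remark 2.2** Let $U\subset R^d$ be given by $n$ weak or strict linear inequalities, and let $c$ be affine. In $2^{O(d^2)}n$ operations we can find a point of $U$ if there is one, compute $\sup_Uc$, and find a maximizer if there is one. For the first task, replace each inequality $a(x)>0$ by $a(x)\ge s$ and maximize $s$ subject to $s\le1$. If $U\neq\emptyset$, making all inequalities weak does not change the supremum. For the last task, add the equation $c(x)=\sup_Uc$ and repeat the first.

The next lemma is the usual way of finding an affine hull (cf. [8]).

**Lemma 2.3** *Let $K\subset R^d$ be convex. Suppose that, for any affine $\ell$, a subroutine finds a point of $K$ with $\ell>0$ or reports that none exists. Then $O(d^2)$ calls either show that $K$ is empty or give affinely independent points of $K$ that span $\operatorname{aff}K$. The centroid of these points is in $\operatorname{rel\,int}K$.*

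*Proof:* Get a first point from $\ell\equiv1$. Describe the affine hull of the points found so far by at most $d$ equations $\ell_i=0$, and call the subroutine on each $\pm\ell_i$. If a call succeeds, add its point and repeat; this happens at most $d$ times. If all calls fail, the hull contains $K$. The points then form a simplex in $K$ of the same dimension as $K$. ∎

## 3 Sign queries

**Definition 3.1** A *query algorithm* for $g$ is a deterministic algorithm whose only access to its input $y\in\mathcal Q$ is to ask for the sign ($+$, $-$ or $0$) of $h(y)$, for affine functions $h$ of its choice. It outputs an affine function $c$ with $c(y)=g(y)$. A *majorant* is an affine function $c$ with $c\ge g$ on $\mathcal Q$.

The algorithm $\mathcal A$ becomes a query algorithm if we store each intermediate value as an affine function of the input. Each comparison is then one query. The output need not be a majorant: an algorithm for $g(x)=x$ may test whether $x=0$ and, if so, return the constant 0. A standard tie-breaking rule, similar to the one in [4, Proposition 2.6], repairs this.

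**Lemma 3.2** *Given points $p_0,\dots,p_m\in\mathcal Q$, $m\le d$, that span $\operatorname{aff}\mathcal Q$, any query algorithm for $g$ with at most $q$ queries can be changed into one with at most $q$ queries that outputs only majorants. The extra cost is $O(d^2)$ operations per query.*

*Proof:* Answer a query $h$ with the sign of the first nonzero number among $h(y),h(p_0),\dots,h(p_m)$. If there is none, $h$ vanishes on $\mathcal Q$, and we answer 0. For small $\epsilon>0$, this answer is the sign of $h$ at
$$y_\epsilon=y+\sum_{j=0}^m\epsilon^{j+1}(p_j-y)\in\mathcal Q .$$
Hence the new run on $y$ is the old run on $y_\epsilon$, for all small $\epsilon$. Its output $c$ satisfies $c(y_\epsilon)=g(y_\epsilon)$, so $c(y)=g(y)$ by continuity.

Fix such an $\epsilon$. Every query of the run is nonzero at $y_\epsilon$ or vanishes on $\mathcal Q$. All points of $\mathcal Q$ near $y_\epsilon$ therefore give the same old run, and $g-c$ vanishes at these points. A local maximum of a concave function is global, so $g-c\le0$ on $\mathcal Q$. ∎

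It follows that $g$ is the minimum of the finitely many possible outputs. In particular, $g$ attains its supremum on $\mathcal Q$ whenever that supremum is finite.

## 4 Saving queries by multi-dimensional search

The following lemma and its proof are due to Megiddo [11], with the improvement of Clarkson [3] and Dyer [7]. It has nothing to do with $g$.

**Lemma 4.1** *The signs of $n\geq 1$ given affine functions at an unknown point $y\in R^d$ can be found with at most $10^d\max\{1,\lceil\log_2n\rceil\}$ sign queries and $2^{O(d)}n$ operations.*

*Proof:* We show that, for $n$ linear forms in $m$ variables, $10^{m-1}$ queries determine at least $3n/4$ of the signs. For $m=1$ one query determines them all.

Let $m>1$. Scale each form that involves $x_1$ so that its coefficient of $x_1$ is 1. Let $\mu$ be a median of the coefficients of $x_2$ in these forms, and take $x_1+\mu x_2$ as the new first variable. These forms can now be arranged in pairs $f,f'$ whose coefficients of $x_2$ are nonnegative and nonpositive, respectively. At most one form is left over, and it is free of $x_2$. For each pair put
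$$a=f-f',\qquad b=\theta f+(1-\theta)f',$$
with $\theta\in[0,1]$ chosen so that $b$ is free of $x_2$. The form $a$ is free of the first variable. Since $f=b+(1-\theta)a$ and $f'=b-\theta a$, the signs of $a$ and $b$ give the sign of $f'$ if they are opposite, and the sign of $f$ otherwise. An unpaired form $f$ is a group by itself, with $(a,b)=(f,0)$ if it is free of the first variable and $(a,b)=(0,f)$ otherwise.

There are at least $n/2$ groups. Apply the induction hypothesis to the $a$'s and to the $b$'s. At least half of the groups get both signs, so at least $n/4$ of the original signs are found. Five such rounds leave at most $(3/4)^5n<n/4$ signs unknown. They make ten recursive calls, so they use at most $10^{m-1}$ queries and $2^{O(m)}n$ operations.

Now regard the affine functions as linear forms in $(y,1)$, so that $m=d+1$, and repeat on the signs still unknown. At most $\lfloor\log_4n\rfloor+1$ repetitions are needed, and their costs decrease geometrically. ∎

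Suppose $\mathcal Q\ne\emptyset$. Apply Lemma 4.1 to each phase of $\mathcal A$, and then apply Lemma 3.2. We obtain a query algorithm $\mathcal B$ for $g$ that outputs only majorants. It uses at most $q$ queries and $t$ operations, where
$$1\le q\le t,\qquad q\le10^dL,\qquad t=2^{O(d)}T.\tag{1}$$

## 5 The algorithm

We maximize $g$ over a set $P=\{x\in\mathcal Q:\ell(x)>0\}$, with $\ell$ affine. The choice $\ell\equiv1$ gives $P=\mathcal Q$; other choices serve only to reach the relative interior of $\Lambda$.

There is one global variable $J\subset R$, the set of values that $g$ is not yet known to reach on $P$. It starts as $R$, only shrinks, and always has one of the forms $R$, $[w,\infty)$, $(w,\infty)$, $\emptyset$.

The recursive procedure takes a flat $F$ and builds its own set $S$ of majorants. Its set of *candidates* is
$$U=\{x\in P\cap F:\ c(x)\in J\text{ for all }c\in S\},$$
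always taken with the current $S$ and $J$. This set is convex, is given by weak and strict linear inequalities, and only shrinks during the call. The aim is to make it empty.

**Algorithm 5.1** [Clear$(F)$] Whenever a point of $U$ is to be chosen and $U$ is empty, return $S$ at once.

**Step 1.** Set $S=\emptyset$ and choose $y\in U$.

**Step 2.** Run $\mathcal B$, handling each query $h$ as follows.

i. If $h$ is not constant on $F$, add to $S$ the set returned by Clear$(F\cap\{h=0\})$, and choose $y\in U$ anew.

ii. Answer with the sign of $h(y)$.

**Step 3.** Let $c$ be the output of $\mathcal B$. If $c$ has a maximizer on $U$, record one, with its value. Delete from $J$ every number that is at most $c(x)$ for some $x\in U$. Return $S\cup\{c\}$.

The choices of $y$ and Step 3 are carried out by Remark 2.2. To *search* $P$ means to set $J=R$ and call Clear$(R^d)$.

For example, let $P=R$ and $g(x)=\min\{x,2-x\}$, and let $\mathcal B$ ask only for the sign of $x-1$. The call Clear$(\{1\})$ sets $J=(1,\infty)$ and returns, say, the majorant $x$. Now $U=(1,\infty)$, so the answer is $+$, although this is not the sign at the maximizer. The output $2-x$ deletes nothing more from $J$, and it removes all the candidates.

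## 6 Correctness

**Proposition 6.1** *The call Clear$(F)$ terminates and returns a set $S$ of majorants for which $U$ is empty. Whenever Step 3 is reached, $c=g$ on $U$.*

*Proof:* We use induction on $\dim F$. The key claim is that each answer is the sign of $h$ at *every* point of $U$. This is clear if $h$ is constant on $F$. Otherwise $F\cap\{h=0\}$ is a flat of smaller dimension, and by induction the recursive call leaves no point of $U$ on it. Since $U$ is convex, $h$ has the same sign throughout $U$ as at $y$.

As $U$ only shrinks, all earlier answers remain correct on $U$. So the simulation is a true run of $\mathcal B$ on every point of the current, nonempty set $U$, and it makes at most $q$ queries. If the call returns early, $U$ is empty. Otherwise the output $c$ is a majorant and equals $g$ on $U$. Step 3 then deletes $c(x)$ from $J$ for every $x\in U$, so no candidate survives the addition of $c$ to $S$. ∎

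**Corollary 6.2** *After a search of $P$,*
$$J=\{s\in R:\ s>g(x)\text{ for all }x\in P\}.$$
*If $g$ has a maximizer on $P$, then the best recorded point is one.*

*Proof:* Since $c=g$ on $U$ in Step 3, every deleted number is at most $g(x)$ for some $x\in P$. Conversely, let $x\in P$. At the end $U$ is empty, so $c(x)\notin J$ for some majorant $c$. As $g(x)\le c(x)$, no number $s\le g(x)$ is in $J$.

If the maximum is attained, consider the execution of Step 3 that deleted the maximum value. There $c=g$ reached this value on $U$, so a maximizer was recorded. ∎

Problem 2.1 is now solved as follows.

i. Apply Lemma 2.3 to $\mathcal Q$, with Remark 2.2 as the subroutine. Stop if $\mathcal Q$ is empty. Otherwise use the points found to set up $\mathcal B$.

ii. Search $P=\mathcal Q$. If $J=\emptyset$, then $g$ is unbounded. Otherwise $J=(v,\infty)$, where $v$ is the maximum.

iii. Apply Lemma 2.3 to $\Lambda$ and output the centroid. The subroutine is a search of $\mathcal Q\cap\{\ell>0\}$. By Corollary 6.2, this set meets $\Lambda$ exactly when the search deletes $v$ from $J$, and in that case it records a point of $\Lambda$.

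## 7 Complexity

**Theorem 7.1** *Suppose the algorithm $\mathcal A$ of Problem 2.1 takes at most $T$ operations and its comparisons fall into phases of sizes $C_1,\dots,C_r$. Then the problem can be solved deterministically in*
$$2^{O(d^2)}\,(k+T)\Big(\sum_{i=1}^r\max\{1,\lceil\log_2C_i\rceil\}\Big)^d$$
*operations.*

*Proof:* There are $O(d^2)$ searches, so it suffices to bound one of them. A call makes at most $q$ recursive calls, and a call on a single point makes none. Hence there are at most $q^{d-j}$ calls on flats of dimension $j$, and each returns at most $1+q+\dots+q^j$ majorants.

We omit factors $2^{O(d^2)}$. A call on a point runs $\mathcal B$ once and uses Remark 2.2 at most twice, so these calls cost $q^d(t+k)$ in all. A call of dimension $j\ge1$ runs $\mathcal B$ once and uses Remark 2.2 at most $q+2$ times, each time at cost $k+q^j$. These calls cost
$$q^{d-j}\big(t+q(k+q^j)\big)\le q^d(t+k+q)$$
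in all. Summing over $j$ and substituting (1) gives the bound. ∎

If $\mathcal A$ is sequential and makes at most $C\ge1$ comparisons, the bound is $2^{O(d^2)}(k+T)C^d$, and Lemma 4.1 is not needed. In general $\mathcal B$ is run $2^{O(d^2)}L^d$ times, so $2^{O(d^2)}rL^d$ phases of $\mathcal A$ are simulated. For fixed $d$ this agrees with the count in [4, Section 7].

## 8 Extensions

**Parametric problems** Let each $x\in\mathcal Q$ determine an instance of some problem, whose answer $g(x)$ is concave in $x$. Suppose that building the instance and solving it together form a piecewise affine algorithm with $O(T)$ operations and phases of sizes $C_1,\dots,C_r$. Applying Theorem 7.1 to this algorithm gives [4, Theorem 8.2], since $k+T\le2kT$ for $k,T\geq1$.

**Discontinuous functions** A concave function with a piecewise affine algorithm can jump on the relative boundary of $\mathcal Q$, and then its supremum may not be attained. The same bound covers this case.

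Without continuity, the proof of Lemma 3.2 still gives a majorant $c$, now with $c(y)=\lim_{\epsilon\to0}g(y_\epsilon)$. No majorant is smaller at $y$. So $\mathcal B$ is a query algorithm for the minimum $\bar g$ of its outputs. The function $\bar g\ge g$ is continuous and concave, has the same supremum as $g$, and equals $g$ on $\operatorname{rel\,int}\mathcal Q$.

Solve the problem for $\bar g$. If it is bounded, we obtain $v$ and a point $x^*$. If $x^*\in\operatorname{rel\,int}\mathcal Q$, the two sets of maximizers agree near $x^*$, so $x^*\in\operatorname{rel\,int}\Lambda$. Otherwise all maximizers of $\bar g$, and hence of $g$, lie in the smallest face of $\mathcal Q$ containing $x^*$. This face is proper, and we start again on it. There are at most $d+1$ rounds. If the supremum ever falls below $v$, then $g$ has no maximizer.

**Small certificates** An optional part of [4, Problem 2.8], whose proof is not given there, asks for a minimal set of at most $2d$ pieces whose minimum has maximizers spanning $\operatorname{aff}\Lambda$. Let $g$ be continuous and bounded, and let $x^*$ be our output. Call a nonempty set $S$ of outputs of $\mathcal B$, all equal to $v$ at $x^*$, a *certificate* if
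$$\{x\in\mathcal Q:\ c(x)\ge v\text{ for all }c\in S\}\subset\operatorname{aff}\Lambda.\tag{2}$$
Such outputs are constant on $\operatorname{aff}\Lambda$, so a minimal certificate with at most $2d$ members is what is asked for.

By Proposition 6.1, the union of the sets returned in the last, unsuccessful round of Lemma 2.3 satisfies (2). Discard its members with $c(x^*)>v$. This does not change the left side of (2) near $x^*$, so (2) persists by convexity. Adding the output of $\mathcal B$ on $x^*$ gives a certificate of size $O(d^2q^d)$.

In any certificate, the gradients of the members and the inner normals of the constraints tight at $x^*$ positively span the orthogonal complement of $\operatorname{aff}\Lambda$, by (2) and Farkas' lemma. A finite set that positively spans a space of dimension at most $d$ has a subset of at most $2d$ vectors that does so too [6]. Thus every certificate contains one with at most $2d$ members.

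Consequently, if a larger certificate is split into $2d+1$ nearly equal parts, some part can be dropped. We find it by testing (2) with Remark 2.2. Repeat until at most $2d$ members remain, and then drop single members while possible. This takes $d^{O(1)}\log(2q)$ tests, which is within the bound of Theorem 7.1.
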